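\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf The Shapley Group Value:\\ A Short Proof of Its Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flores, Molina and Tejada (2014) showed that, on the class of all finite games with transferable utility, the Shapley group value is the only group value satisfying $G$-null player, $G$-linearity, $G$-coalitional balanced contributions and $G$-symmetry over pure bargaining games. We give a short, self-contained proof of this theorem. When one of the two players in the balanced contributions axiom is null, one side of the axiom vanishes and the other side telescopes, so null players can be deleted. Every unanimity game then reduces to a pure bargaining game, where the value is prescribed. The resulting formula also shows at once that the axioms hold.
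\end{abstract}

\section{Introduction}

The Shapley value (Shapley, 1953) evaluates the individual players of a coalitional game. A natural way to evaluate a group is to merge its members into one player, as in Derks and Tijs (2000), and to take the Shapley value of that player. The result is the {\em generalized Shapley value} of Marichal, Kojadinovic and Fujimoto (2007), called the {\em Shapley group value} by Flores, Molina and Tejada (2014, 2019). The main theorem of Flores {\it et al.} (2014, Theorem 2) characterizes it, on the class of all finite games with transferable utility, by four axioms. One of them extends to groups the balanced contributions property of Myerson (1980).

In this paper we give a simpler proof of that theorem, with the same axioms and the same domain. The original argument has two laborious parts.\footnote{All comparisons refer to the 2014 text. We have not consulted the proof in the 2019 journal article.} Balanced contributions is verified by expanding six group values into sums with factorial weights and matching seven families of coefficients. Uniqueness is obtained by a double induction, on the number of players and on the size of the group, with separate arguments for games with at most two players, for singletons, and for groups with and without null members. We replace the first part by an inspection of unanimity games. We replace the second by one observation about a fixed game: the effect that deleting a null player has on a group outside that player is the same for all such groups, and it is zero for the empty group.

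Invariance under the deletion of null players is the {\em null player out} property of Derks and Haller (1999). For individual values it follows immediately from the null player and balanced contributions properties, and Flores {\it et al.} (2014) use this step for singletons in unanimity games. For groups, K\k{e}pczy\'nski and Skibski (2025) take null player out as an axiom in a different characterization of the same value. The argument closest to ours is that of Aleandri and Dall'Aglio (2025, Theorem 4.2), who characterize a coopetition index by deleting null players until a pure bargaining game remains; their deletion rules are also axioms. Neither this reduction nor the use of unanimity games, which goes back to Shapley, is new. Our contribution is to derive the deletion rule for all groups directly from the axioms of Flores {\it et al.}, and to shorten the verification of those axioms.

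Section \ref{notation} fixes the notation and explains what has to be shown. Section \ref{main} contains the definition, the axioms and the whole proof. Section \ref{conclusions} concludes. The Appendix, on which the proof does not depend, treats the independence of the axioms.

\section{Motivation and notation}
\label{notation}

A {\em game} $(N,v)$ consists of a non-empty finite set $N\subset\{1,2,\dots\}$ and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. The games on $N$ form a vector space ${\cal G}_N$, and ${\cal G}$ is the class of all games. Inclusions need not be strict. We write $n,s,c$ for the sizes of $N,S,C$, and $i$ for $\{i\}$. If $n\geq 2$, the restriction of $v$ to the subsets of $N\setminus j$ is denoted by $v_{-j}$. Player $j$ is {\em null} in $v$ if $v(T\cup j)=v(T)$ for all $T\subset N\setminus j$. Such a player is also null in $v_{-i}$ for every $i\neq j$.

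For $\emptyset\neq S\subset N$, the {\em unanimity game} $u_S$ has $u_S(T)=1$ if $S\subset T$ and $u_S(T)=0$ otherwise. These games form a basis of ${\cal G}_N$. The restriction $(u_S)_{-j}$ is again $u_S$ if $j\notin S$, and it is the zero game if $j\in S$. If $j$ is null in $v$, then $v$ is a linear combination of games $u_S$ with $j\notin S$. Indeed, the expansion of $v_{-j}$ remains valid on $N$, because $v(T)=v(T\setminus j)$; and $v=0$ if $N=\{j\}$.

The {\em Shapley value} $\phi_i(N,v)$ is the expectation of $v(T\cup i)-v(T)$, where $T$ is the set of predecessors of $i$ in a uniformly random order of $N$. It is linear in $v$. In $u_S$ a player contributes $1$ when he is the last member of $S$ to arrive, and $0$ otherwise. Hence $\phi_i(N,u_S)$ equals $1/s$ for $i\in S$, and $0$ for $i\notin S$.

The axioms below prescribe the value of each group in the {\em pure bargaining games} $(S,u_S)$, whereas linearity requires it in all the games $(N,u_S)$. These differ only by the null players in $N\setminus S$. Uniqueness therefore comes down to showing that null players can be deleted.

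\section{The Shapley group value: definition and characterization}
\label{main}

A {\em group value} $\xi^g$ assigns a real number $\xi^g(C;N,v)$ to every game $(N,v)$ and every group $C\subset N$, subject to $\xi^g(\emptyset;N,v)=0$.

For $C\neq\emptyset$, the {\em merging game} $(N_C,v_C)$ replaces $C$ by a single new player $\mathbf{c}$. Thus $N_C=(N\setminus C)\cup\{\mathbf{c}\}$ and, for $T\subset N\setminus C$, we have $v_C(T)=v(T)$ and $v_C(T\cup\mathbf{c})=v(T\cup C)$.

\begin{definition}
The {\em Shapley group value} is given by $\phi^g(C;N,v)=\phi_{\mathbf{c}}(N_C,v_C)$ for $C\neq\emptyset$, and by $\phi^g(\emptyset;N,v)=0$.
\end{definition}

If $C$ meets $S$, merging $C$ turns $u_S$ into the unanimity game of $(S\setminus C)\cup\{\mathbf{c}\}$. If a non-empty $C$ misses $S$, the merged game is still $u_S$, and $\mathbf{c}\notin S$. Therefore
\begin{equation}
\phi^g(C;N,u_S)=
\begin{cases}
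\dfrac{1}{s-|C\cap S|+1}, & \text{if } C\cap S\neq\emptyset,\\[3mm]
0, & \text{if } C\cap S=\emptyset.
\end{cases}
\label{formula}
\end{equation}
The right-hand side depends only on $S$ and $|C\cap S|$.

\subsection*{Properties}

We keep the names and labels of Flores {\it et al.} (2014). Each condition is imposed for all player sets $N$ and all games on them.

\begin{itemize}
\item[$(P3)$] {\it $G$-null player.} If $j$ is null in $v$ and $C\subset N\setminus j$, then $\xi^g(C\cup j;N,v)=\xi^g(C;N,v)$.

\item[$(P5)$] {\it $G$-linearity.} For each $C\subset N$, the map $v\mapsto\xi^g(C;N,v)$ is linear on ${\cal G}_N$.

\item[$(P6)$] {\it $G$-coalitional balanced contributions} ($G$-CBC). For $C\subset N$ and distinct $i,j\in N\setminus C$,
\begin{multline}
\bigl[\xi^g(C\cup i;N,v)-\xi^g(C;N,v)\bigr]\\
-\bigl[\xi^g(C\cup i;N\setminus j,v_{-j})-\xi^g(C;N\setminus j,v_{-j})\bigr]\\[2mm]
=\bigl[\xi^g(C\cup j;N,v)-\xi^g(C;N,v)\bigr]\\
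-\bigl[\xi^g(C\cup j;N\setminus i,v_{-i})-\xi^g(C;N\setminus i,v_{-i})\bigr].
\label{cbc}
\end{multline}

\item[$(P7)$] {\it $G$-symmetry over pure bargaining games} ($G$-SPB). For $\emptyset\neq C\subset N$, we have $\xi^g(C;N,u_N)=1/(n-c+1)$.
\end{itemize}

\begin{theorem}
\label{existence}
The Shapley group value satisfies $P3$, $P5$, $P6$ and $P7$ on ${\cal G}$.
\end{theorem}

\begin{proof}
Merging and the Shapley value are both linear, which gives $P5$. Property $P7$ is \eqref{formula} with $S=N$. A game in which $j$ is null is a linear combination of games $u_S$ with $j\notin S$, and for these, adding $j$ to $C$ does not change \eqref{formula}. This gives $P3$.

By linearity it suffices to check \eqref{cbc} for $v=u_S$. If $i,j\in S$, both restricted games are zero, and \eqref{cbc} reads $\phi^g(C\cup i;N,u_S)=\phi^g(C\cup j;N,u_S)$, which holds by \eqref{formula}. Otherwise we may assume by symmetry that $j\notin S$. Then the left-hand side of \eqref{cbc} is zero because \eqref{formula} does not involve $N$, and the right-hand side is zero by $P3$.
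\end{proof}

For uniqueness we need the deletion rule.

\begin{lemma}
\label{deletion}
Let $\xi^g$ be a group value satisfying $P3$ and $P6$. If $n\geq 2$ and $j$ is null in $(N,v)$, then
\[
\xi^g(C;N,v)=\xi^g(C\setminus j;N\setminus j,v_{-j})\qquad\text{for all } C\subset N.
\]
\end{lemma}

\begin{proof}
By $P3$ we need only consider groups $C\subset N\setminus j$. For these, put
\[
D(C)=\xi^g(C;N,v)-\xi^g(C;N\setminus j,v_{-j}).
\]
For $i\in N\setminus(C\cup j)$, the left-hand side of \eqref{cbc} is $D(C\cup i)-D(C)$. The right-hand side is zero by $P3$, since $j$ is null in both $v$ and $v_{-i}$. So adding a player never changes $D$, and $D(C)=D(\emptyset)=0$.
\end{proof}

\begin{theorem}[Flores, Molina and Tejada, 2014]
\label{characterization}
A group value on the class ${\cal G}$ of all games satisfies $G$-null player, $G$-linearity, $G$-CBC and $G$-SPB if and only if it is the Shapley group value $\phi^g$.
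\end{theorem}

\begin{proof}
The ``if'' part is Theorem \ref{existence}. Conversely, let $\xi^g$ satisfy the four properties, and let $\emptyset\neq S\subset N$. The players outside $S$ are null in $u_S$. Deleting them one at a time by Lemma \ref{deletion} gives
\begin{equation}
\xi^g(C;N,u_S)=\xi^g(C\cap S;S,u_S).
\label{reduction}
\end{equation}
This is $0$ if $C\cap S=\emptyset$, and otherwise it is $1/(s-|C\cap S|+1)$ by $P7$. So $\xi^g$ agrees with \eqref{formula} on unanimity games, and $\xi^g=\phi^g$ by $P5$.
\end{proof}

\begin{remark}
The uniqueness argument uses $P6$ only in unanimity games, and only for pairs of players of which at least one is null. The remaining instances of $P6$ therefore follow from these together with $P3$, $P5$ and $P7$.
\end{remark}

\begin{remark}
The same proof describes what happens without $P7$. A linear group value satisfies $P3$ and $P6$ if and only if
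\[
\xi^g(C;N,u_S)=a_S(|C\cap S|)
\]
for some numbers $a_S(k)$, independent of $N$, with $a_S(0)=0$. This form is sufficient, because the proof of Theorem \ref{existence} uses nothing else about \eqref{formula} to obtain $P3$ and $P6$. For necessity, \eqref{reduction} lets us take $N=S$. There \eqref{cbc} says that exchanging a member of a group for a non-member preserves its value, so the value depends only on the size of the group. The choice $a_S(k)=k/s$ gives the sum of the individual Shapley values, and recovers the characterization stated in Remark 1 of Flores {\it et al.} (2014).
\end{remark}

\section{Conclusions}
\label{conclusions}

Each axiom has a single role in the uniqueness proof. $G$-linearity reduces the problem to unanimity games. $G$-null player removes null players from the group, and together with $G$-CBC it removes them from the game. $G$-SPB gives the value in the game that remains. These steps produce formula \eqref{formula}, from which the axioms can in turn be read off.

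\section*{Appendix}

None of the four properties can be dropped from Theorem \ref{characterization}. Each group value below satisfies the three properties not named in its heading and differs from $\phi^g$. By the theorem, it violates the named one. We write $v=\sum_S d_S(v)u_S$ for the expansion of $v$ in unanimity games.

\medskip
\noindent{\bf $G$-null player.} Add $(c-1)\sum_{i\in C}v(i)$ to $\phi^g(C;N,v)$. This term is linear in $v$, and it vanishes for $C=\emptyset$ and for $v=u_N$. Deleting a player outside $C$ does not change it, so it contributes zero to each side of \eqref{cbc}. It equals $1$ when $C=N=\{1,2\}$ and $v=u_{\{1\}}$.

\medskip
\noindent{\bf $G$-linearity.} Take $\xi^g(C;N,v)=\phi^g(C;N,\tilde v)$, where $\tilde v=\sum_S d_S(v)^3u_S$. The map $v\mapsto\tilde v$ fixes $u_N$, preserves null players and commutes with restriction. Hence $P3$, $P6$ and $P7$ are inherited from $\phi^g$. However, $\xi^g(N;N,2u_N)=8$, whereas $\phi^g(N;N,2u_N)=2$.\footnote{The example given for this purpose in Flores {\it et al.} (2014) adds a constant $k\neq0$ to $\phi^g$ in every game that has no null player and is not $u_N$. It assigns to player $1$ the value $2$ in $(\{1,2\},2u_{\{1\}})$ and $2+k$ in $(\{1\},2u_{\{1\}})$, so by Lemma \ref{deletion} it cannot satisfy both $P3$ and $P6$. The present example shows that their conclusion is nevertheless correct.}

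\medskip
\noindent{\bf $G$-CBC.} Take $\xi^g(C;N,v)=d_N(v)\,\phi^g(C;N,u_N)$. Properties $P5$ and $P7$ are immediate. If $v$ has a null player, then $d_N(v)=0$ and every group gets $0$. This gives $P3$, and shows that $\xi^g$ differs from $\phi^g$ on $(\{1,2\},u_{\{1\}})$.

\medskip
\noindent{\bf $G$-SPB.} Take the group value that is identically zero.

\begin{thebibliography}{9}

\bibitem{AD} Aleandri, M. and Dall'Aglio, M. (2025). Coopetitive Index: a measure of cooperation and competition in coalition formation. arXiv:2511.15441.

\bibitem{DH} Derks, J. and Haller, H. (1999). Null players out? Linear values for games with variable supports. {\em International Game Theory Review} 1, 301--314.

\bibitem{DT} Derks, J. and Tijs, S. (2000). On merge properties of the Shapley value. {\em International Game Theory Review} 2, 249--257.

\bibitem{FMT14} Flores, R., Molina, E. and Tejada, J. (2014). The Shapley group value. arXiv:1412.5429.

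\bibitem{FMT19} Flores, R., Molina, E. and Tejada, J. (2019). Evaluating groups with the generalized Shapley value. {\em 4OR} 17, 141--172.

\bibitem{KS} K\k{e}pczy\'nski, P. and Skibski, O. (2025). Sequential elimination and Union Shapley value for group assessment in coalitional games. arXiv:2505.21122, revised 2026.

\bibitem{MKF} Marichal, J.-L., Kojadinovic, I. and Fujimoto, K. (2007). Axiomatic characterizations of generalized values. {\em Discrete Applied Mathematics} 155, 26--43.

\bibitem{My} Myerson, R.B. (1980). Conference structures and fair allocation rules. {\em International Journal of Game Theory} 9, 169--182.

\bibitem{Sh} Shapley, L.S. (1953). A value for $n$-person games. In H.W. Kuhn and A.W. Tucker (eds.), {\em Contributions to the Theory of Games II}, Princeton University Press, 307--317.

\end{thebibliography}

\end{document}
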